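\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\mH}{\mathbb H}
\newcommand{\mK}{\mathbb K}
\newcommand{\mL}{\mathbb L}
\newcommand{\mX}{\mathbb X}
\newcommand{\mU}{\mathbb U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\sF}{\mathscr F}
\newcommand{\pp}{\mathsf p}
\newcommand{\nn}{\mathbf n}

\begin{document}
\allowdisplaybreaks

\title[Large deviations of filtering near a hypersurface]{Large deviation principles of nonlinear filtering for McKean-Vlasov signals observed near a hypersurface}
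\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the filter of a uniformly elliptic McKean-Vlasov diffusion with bounded regular coefficients. The signal-to-noise ratio $\e$ is small, and the sensor concentrates within distance $\delta$ of a compact smooth hypersurface that avoids the starting point. Let $\e,\delta\to0$ with $\e\log(1/\delta)\to\theta<\infty$. For $\theta$ below an explicit threshold, we prove large deviation principles with speed $1/\e$ for the Zakai and Kushner-Stratonovich equations. The controls in the rate function take values in a Hardy space. For $\theta>0$, a finite-dimensional observation can therefore push the filter in infinitely many directions at each time. For $\theta$ strictly above the threshold, we show that the filter does not converge to the law of the signal.
\end{abstract}

\maketitle

\section{Introduction}

A nonlinear filter is the conditional law of a hidden signal given noisy observations. If a bounded sensor $h$ enters the observation with a small factor $\sqrt\e$, the filter is close to the unconditional law. A large deviation principle (LDP for short) measures how unlikely it is to be elsewhere. For McKean-Vlasov signals, Qiao and Zhu \cite{qz} obtained such principles for the Zakai and Kushner-Stratonovich equations. In their rate function the law of the signal is tilted by a potential $h(t,x)\cdot\psi(t)$, at the cost $\frac12\int|\psi|^2\dif t$. Thus an observation in $\mR^m$ offers at most $m$ directions of deviation at each time.

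We recall some related work. Filters with a small signal-to-noise ratio were treated by Maroulas and Xiong \cite{mx} for fractional Brownian noise, and by Maroulas, Pan and Xiong \cite{mpx} for L\'evy noise. Small observation noise was studied by Hijab \cite{hij}, Pardoux and Zeitouni \cite{pz}, and Reddy, Budhiraja and Apte \cite{rba}. In all these papers the shape of the sensor is fixed.

Here we ask what becomes of the LDP in \cite{qz} for a detector that responds only when the signal touches a hypersurface $\Gamma$. We multiply $h$ by an approximation of width $\delta$ to the surface measure of $\Gamma$, and let $\e\log(1/\delta)\to\theta$. The hypersurface is smooth and compact, and the signal starts away from it. Unlike \cite{qz}, we assume that $h$ is continuous, that the coefficients of the signal are bounded and H\"older in time, and that its diffusion matrix $a$ is uniformly elliptic. With $\nn$ the unit normal, set
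$$
\beta(t,y)=\sqrt{\frac{\theta}{\pi}}\,\frac{h(t,y)}{\sqrt{\nn(y)\cdot a(t,y)\nn(y)}},\qquad y\in\Gamma .
$$
If $\max|\beta|<1$, we prove that the LDP holds with speed $1/\e$. The admissible potentials on $\Gamma$ are now
$$
h(t,y)\cdot\Psi_t(\beta(t,y)),\qquad\text{at the cost }\ \frac12\int_0^T\|\Psi_t\|_{\cH}^2\,\dif t,
$$
where $\Psi_t$ is an analytic function in the Drury-Arveson space $\cH$, which is the Hardy space of the disc when $m=1$. For $\theta=0$ only $\Psi_t(0)$ matters, and the rate function has the form found in \cite{qz}. For $\theta>0$ the set of paths of finite cost can be strictly larger. For example, for a circular detector in the plane two Fourier modes can be excited when $\theta=0$, and all modes when $\theta>0$. If $\max|\beta|>1$, we prove that even the law of large numbers fails. The case $\max|\beta|=1$ is not treated.

The closest results outside filtering concern disordered systems. For a Brownian signal on the line and $\Gamma=\{0\}$, our Zakai equation is a continuous version of the marginally relevant pinning model. Our threshold is then the weak coupling transition of Caravenna, Sun and Zygouras \cite{csz1}, and Wei and Yu \cite{wy} constructed the limit in the critical window. The related problem of detecting a hidden renewal process goes back to \cite{hk,lpp}. Nakajima and Nakashima \cite{nn} found the factor $(1-\beta\beta')^{-1}$ in the joint Gaussian fluctuations of two-dimensional stochastic heat equations with different coupling constants. This is the reproducing kernel of $\cH$. Weak noise large deviations for that equation, whose noise depends on space and time, are studied in \cite{wn}. We know of no earlier LDP for filters with concentrating sensors.

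Our proof uses the variational formula of Bou\'e and Dupuis \cite{bd}. The criterion of \cite{bdm} applied in \cite{qz} sees only weak limits of controls. It misses the controls that oscillate together with the solution, and these produce the new directions. Oscillating controls also occur in multiscale diffusions \cite{ds}. The use of a moment slightly higher than the second comes from \cite{csz2,dg}. Above the threshold we adapt the multilinear statistic of Berger and Lacoin \cite{bl}.

Section \ref{pre} collects notation and tools. Section \ref{equ} introduces the filtering equations and solves the skeleton equation. Section \ref{res} states the three theorems and gives examples. Their proofs occupy Sections \ref{pf1}, \ref{pf2} and \ref{pf3}.

The letters $C$ and $c$ stand for positive constants that are independent of $\e$ and may vary between lines.

\section{Preliminaries}\label{pre}

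This section fixes notation, defines the space of controls and recalls the variational formula.

\subsection{Notation}

Fix $T>0$. We write $\cM(\mR^n)$ and $\cP(\mR^n)$ for the finite nonnegative measures and the probability measures, with the weak topology. The space $\cP_2(\mR^n)$ of probability measures with finite second moment carries the $2$-Wasserstein metric. Put
$$
\mU=C([0,T],\cM(\mR^n)),\qquad \mH=L^2([0,T];\mR^m).
$$
The centered Gaussian density with covariance matrix $A$ is $G_A$, and $G_r=G_{rI}$ for $r>0$. Rate functions have compact level sets, and all LDPs have speed $1/\e$.

\subsection{The Drury-Arveson space}

Let $\cH$ be the real Hilbert space of power series
$$
\Psi(\xi)=\sum_{\alpha\in\mathbb N_0^m}c_\alpha\xi^\alpha,\qquad c_\alpha\in\mR^m,\qquad \|\Psi\|_\cH^2=\sum_\alpha\frac{\alpha!}{|\alpha|!}|c_\alpha|^2<\infty,
$$
on the open unit ball of $\mR^m$ (cf. \cite{arv}). By the multinomial formula, for $c\in\mR^m$ and $|\xi'|<1$ the function $\chi(\xi)=c/(1-\xi'\cdot\xi)$ belongs to $\cH$, and
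\begin{equation}\label{rep}
\langle\Psi,\chi\rangle_\cH=c\cdot\Psi(\xi'),\qquad \Psi\in\cH.
\end{equation}
Set $\mK=L^2([0,T];\cH)$.

\subsection{A variational formula}

Let $\tilde W$ be an $m$-dimensional Brownian motion with its augmented filtration. Let $\cU^N$ be the set of predictable processes $\psi$ with $\|\psi\|_\mH^2\leq N$ almost surely.

\begin{theorem}[\cite{bd}, {\cite[Section 3.2]{bdbook}}]\label{var}
For a bounded Borel function $\Phi$ on $C([0,T],\mR^m)$ and $\e\in(0,1)$,
$$
-\e\log\mE e^{-\Phi(\tilde W)/\e}=\inf_{N}\inf_{\psi\in\cU^N}\mE\Big[\frac12\|\psi\|_\mH^2+\Phi\Big(\tilde W+\e^{-1/2}\int_0^\cdot\psi_s\dif s\Big)\Big].
$$
For each $\eta>0$, the outer infimum is attained within $\eta$ at an $N$ that depends only on $\eta$ and a bound for $|\Phi|$.
\end{theorem}

\section{The filtering equations and the skeleton equation}\label{equ}

We first describe the signal-observation system. Then we estimate the transition density near $\Gamma$ and solve the equation that defines the rate function.

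\subsection{The signal-observation system}

Let $\Gamma\subset\mR^n$ be a nonempty compact smooth hypersurface without boundary, not necessarily connected. Let $\nn$ be a smooth unit normal field and $\nu$ the surface measure. For $n=1$, $\Gamma$ is a finite set and $\nu$ is the counting measure. Take a bounded Borel probability density $\rho$ on $[-1,1]$. For small $\delta>0$ set
$$
\rho_\delta(y+\delta z\nn(y))=\delta^{-1}\rho(z),\qquad y\in\Gamma,\ |z|\leq1,
$$
and $\rho_\delta=0$ outside this tube. Let $B$ and $W$ be independent Brownian motions under $\mQ$, of dimensions $d$ and $m$. Consider
\begin{equation}\label{sys}
\begin{cases}
\dif X_t=b_1(t,X_t,\mu_t)\dif t+\sigma_1(t,X_t,\mu_t)\dif B_t,& X_0=x_0,\\
\dif Y^\e_t=\sqrt\e\,\rho_\delta(X_t)h(t,X_t,\mu_t)\dif t+\dif W_t,& Y_0^\e=0,
\end{cases}
\end{equation}
where $\mu_t$ is the law of $X_t$. The invertible deterministic noise coefficient $\sigma_2(t)$ of \cite{qz} has been absorbed in $h$. We assume the following.

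\begin{itemize}
\item[$(\mathbf H_1)$] The functions $b_1,\sigma_1$ on $[0,T]\times\mR^n\times\cP_2(\mR^n)$ are bounded, uniformly Lipschitz in $(x,\mu)$ and uniformly H\"older in $t$. The matrix $\sigma_1\sigma_1^*$ is uniformly positive definite.
\item[$(\mathbf H_2)$] The $\mR^m$-valued function $h$ is continuous, and $x_0\notin\Gamma$.
\item[$(\mathbf H_3)$] As $\e\to0$, $\delta=\delta(\e)\to0$ and $\e\log(1/\delta)\to\theta\in[0,\infty)$.
\end{itemize}

These assumptions are in force from now on, and $\e$ is always sufficiently small. Write $h(t,x)=h(t,x,\mu_t)$ and $a(t,x)=\sigma_1\sigma_1^*(t,x,\mu_t)$. On $[0,T]\times\Gamma$ define
$$
\varsigma=\sqrt{\nn\cdot a\nn},\qquad \beta=\sqrt{\theta/\pi}\;h/\varsigma,\qquad \beta_*=\max|\beta|.
$$

For fixed $\e$ the sensor $\rho_\delta h$ is bounded, so the usual theory applies \cite{bc}. Put
$$
\Lambda^\e_t=\exp\Big\{\sqrt\e\int_0^t(\rho_\delta h)(s,X_s)\cdot\dif Y^\e_s-\frac\e2\int_0^t|\rho_\delta h|^2(s,X_s)\dif s\Big\},\qquad \dif\tilde\mQ^\e=(\Lambda_T^\e)^{-1}\dif\mQ .
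$$
Under $\tilde\mQ^\e$ the law of $X$ is unchanged, and $Y^\e$ is a Brownian motion independent of $X$. The unnormalized filter $\zeta_t^\e(\varphi)=\tilde\mE^\e[\varphi(X_t)\Lambda_t^\e\mid\sF_t^{Y^\e}]$ solves the Zakai equation
\begin{equation}\label{zakai}
\zeta^\e_t(\varphi)=\varphi(x_0)+\int_0^t\zeta_s^\e(L_s\varphi)\dif s+\sqrt\e\int_0^t\zeta^\e_s(\varphi\rho_\delta h(s,\cdot))\cdot\dif Y^\e_s,\qquad\varphi\in C_b^2(\mR^n),
\end{equation}
where $L_t\varphi=b_1(t,\cdot,\mu_t)\cdot\nabla\varphi+\frac12\operatorname{tr}(a(t,\cdot)\nabla^2\varphi)$. The filter
$$
\Pi_t^\e(\varphi)=\mE[\varphi(X_t)\mid\sF^{Y^\e}_t]=\zeta^\e_t(\varphi)/\zeta^\e_t(1)
$$
solves the Kushner-Stratonovich equation. The space-distribution dependent filters of \cite{qz} are $\zeta_t^\e\otimes\delta_{\mu_t}$ and $\Pi^\e_t\otimes\delta_{\mu_t}$. Our LDPs pass to them by the contraction principle, so we omit the second factor.

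Fix a ball around $x_0$ that is disjoint from all the tubes. By ellipticity, $X$ stays in it during $[0,T]$ with a probability $c_0>0$. On this event $\Lambda^\e\equiv1$. Hence
\begin{equation}\label{mass}
\inf_{t\leq T}\zeta_t^\e(1)\geq c_0\quad\text{a.s.}
\end{equation}

\subsection{The transition density near $\Gamma$}

The path $t\mapsto\mu_t$ is $\frac12$-H\"older, so $L_t$ has bounded H\"older coefficients. Its transition operators $P_{s,t}$ have a density $\pp(s,x;t,x')$ that is jointly continuous for $s<t$. With $r=t-s$, there are $C_0,\alpha>0$ such that
\begin{gather}
C^{-1}G_{r/C_0}(x'-x)\leq \pp(s,x;t,x')\leq CG_{C_0r}(x'-x),\label{gauss}\\
|\pp(s,x;t,x')-G_{ra(s,x)}(x'-x)|\leq Cr^\alpha G_{C_0r}(x'-x).\label{param}
\end{gather}
These are the classical parametrix estimates \cite[Chapter 1]{fri}; see \cite{mpz} for the two-sided bound.

Let $E=\Gamma\times[-1,1]$, with points $e=(y,z)$ and measure $\dif e=\nu(\dif y)\rho(z)\dif z$. Put $x_e=y+\delta z\nn(y)$. Then
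$$
\int\rho_\delta\varphi\,\dif x=\int_E\varphi(x_e)j_\delta(e)\dif e,
$$
where the Jacobian $j_\delta$ tends to $1$ uniformly. Set $D=[0,T]\times E$ and
$$
\pp^\e(s,e;t,e')=\pp(s,x_e;t,x_{e'}),\quad q^\e(t,e)=\pp(0,x_0;t,x_e),\quad h^\e(t,e)=j_\delta(e)h(t,x_e).
$$
We also allow $\e=0$, which means $x_e=y$. Functions on $[0,T]\times\Gamma$ are regarded as functions on $D$. By $(\mathbf H_2)$, $q^\e\to q^0$ and $h^\e\to h$ uniformly, and both limits are bounded.

\begin{lemma}\label{ker}
$(i)$ For $x\in\mR^n$, $0<r\leq T$ and $M\geq0$,
$$
\int_{|x'-x|\geq M\sqrt r}\rho_\delta(x')G_{C_0r}(x'-x)\dif x'\leq Ce^{-cM^2}(r+\delta^2)^{-1/2}.
$$
$(ii)$ Let $r=t-s$. As $r+\delta^2/r\to0$, uniformly in the other variables,
$$
\int_E\pp^\e(s,e;t,e')\dif e'=\frac{1+o(1)}{\sqrt{2\pi r}\,\varsigma(s,y)},\qquad \int_E\pp^\e(s,e;t,e')\dif e=\frac{1+o(1)}{\sqrt{2\pi r}\,\varsigma(t,y')}.
$$
\end{lemma}

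\begin{proof}
The hypersurfaces parallel to $\Gamma$ meet a ball of radius $R$ in area at most $CR^{n-1}$. Hence the integral of $\rho_\delta$ over such a ball is at most $CR^{n-1}$. Summation over shells of thickness $\sqrt r$ bounds the integral in $(i)$ by $Ce^{-cM^2}r^{-1/2}$. Since $\rho_\delta\leq C/\delta$, it is also at most $Ce^{-cM^2}/\delta$.

For $(ii)$, multiply the integrals by $\sqrt r$. By \eqref{param} and $(i)$, we may replace $\pp^\e$ by $G_{ra(s,x_e)}(x_{e'}-x_e)$ and integrate only over $|y'-y|\leq M\sqrt r$. The error is $O(r^\alpha+e^{-cM^2})$. On this set $a(s,x_e)$ is close to both $a(s,y)$ and $a(t,y')$, and $x_{e'}-x_e=y'-y+o(\sqrt r)$. The dilation of $\Gamma$ by $r^{-1/2}$ about any of its points converges to the tangent plane, in $C^1$ on bounded sets and uniformly in the point. Finally, the integral of $G_A$ over $\nn^\perp$ is $(2\pi\,\nn\cdot A\nn)^{-1/2}$. Let $M\to\infty$.
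\end{proof}

By $(i)$, the integrals in $(ii)$ concentrate on $|y'-y|=O(\sqrt r)$. A continuous factor in the integrand may therefore be frozen at the base point, with an error $o(r^{-1/2})$.

For $p\in(2,\infty)$ let $\mX=L^{\bar p}([0,T];L^p(E))$, where $1/\bar p=1/2+1/p$. This space is reflexive. For $f\in\mX$ define a function and a path of signed measures by
\begin{align*}
K^\e f(t,e')&=\int_0^t\!\int_E\pp^\e(s,e;t,e')f(s,e)\dif e\dif s,\\
Z^\e_t[f](\varphi)&=\mu_t(\varphi)+\int_0^t\!\int_EP_{s,t}\varphi(x_e)f(s,e)\dif e\dif s.
\end{align*}
For measurable $\phi$ on $D$ put $\|\phi\|_\mL^2=\int_0^T\|\phi(t,\cdot)\|_\infty^2\dif t$.

\begin{lemma}\label{comp}
$(i)$ Uniformly in $\e\geq0$,
$$
\|K^\e f\|_{L^p(D)}\leq C\|f\|_\mX,\qquad \|\phi v\|_\mX\leq\|\phi\|_\mL\|v\|_{L^p(D)}.
$$
$(ii)$ Let $0\leq\e_j\to0$ and $f_j\to f$ weakly in $\mX$. Then $K^{\e_j}f_j\to K^0f$ in $L^2(D)$. Moreover, $Z^{\e_j}_{t_j}[f_j](\varphi)\to Z^0_t[f](\varphi)$ whenever $t_j\to t$ and $\varphi\in C_b(\mR^n)$.
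\end{lemma}

\begin{proof}
Lemma \ref{ker}$(i)$ and Schur's test give
$$
\|K^\e f(t)\|_{L^p(E)}\leq C\int_0^t(t-s)^{-1/2}\|f(s)\|_{L^p(E)}\dif s.
$$
So $(i)$ follows from the Hardy-Littlewood-Sobolev and H\"older inequalities.

By Young's inequality, the part of $K^\e$ with $t-s<\eta$ has norm at most $C\eta^{1/2-1/p}$ from $\mX$ to $L^2(D)$. On $t-s\geq\eta$ the kernels are bounded and converge uniformly, so that part of $K^{\e_j}f_j$ converges pointwise and boundedly. This proves the first claim in $(ii)$. For the second, the functions $1_{s<t_j}P_{s,t_j}\varphi(x_e)$ converge boundedly and almost everywhere to $1_{s<t}P_{s,t}\varphi(y)$. Hence they converge in the norm of $\mX^*$.
\end{proof}

\subsection{Well-posedness of the skeleton equation}

Let $\mL$ be the space of functions $\phi$ on $[0,T]\times\Gamma$ with $\|\phi\|_\mL<\infty$. For $\phi\in\mL$ consider
\begin{equation}\label{skel}
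u=q^0+K^0(\phi u),\qquad \zeta^{0,\phi}=Z^0[\phi u],\qquad \Pi_t^{0,\phi}=\zeta_t^{0,\phi}/\zeta_t^{0,\phi}(1).
\end{equation}
Here $u$ plays the role of the density of $\zeta^{0,\phi}$ on $\Gamma$. For $\varphi\in C_b^2(\mR^n)$ we have
\begin{equation}\label{dynkin}
P_{s,t}\varphi=\varphi+\int_s^tP_{s,r}L_r\varphi\,\dif r.
\end{equation}
Thus \eqref{skel} gives the Fokker-Planck equation with the surface potential $\phi\nu$:
\begin{equation}\label{weak}
\zeta^{0,\phi}_t(\varphi)=\varphi(x_0)+\int_0^t\zeta^{0,\phi}_s(L_s\varphi)\dif s+\int_0^t\!\int_\Gamma\varphi\,\phi\,u\,\dif\nu\dif s .
\end{equation}

\begin{lemma}\label{well}
Let $\phi\in\mL$.

$(i)$ The first equation in \eqref{skel} has a unique solution $u^\phi\in L^p(D)$. It does not depend on $p\in(2,\infty)$ and is positive almost everywhere. Moreover, $\zeta^{0,\phi}\in\mU$ and $\zeta_t^{0,\phi}(1)\geq c_0$.

$(ii)$ If $\phi_j$ is bounded in $\mL$ and tends to $\phi$ weakly in $L^2(D)$, then $\zeta^{0,\phi_j}\to\zeta^{0,\phi}$ in $\mU$.

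$(iii)$ The path $\Pi^{0,\phi}$ determines $\phi$ almost everywhere.
\end{lemma}

\begin{proof}
{\bf Existence and uniqueness.} By Lemma \ref{comp}$(i)$, we can divide $[0,T]$ into at most $1+C\|\phi\|_\mL^2$ intervals on each of which $v\mapsto K^\e(\phi v)$ has $L^p$ norm at most $1/2$. Solving successively on these intervals, we find that
\begin{equation}\label{appr}
v=q^\e+K^\e(\phi v)
\end{equation}
has a unique solution in $L^p(D)$. Its norm is bounded in terms of $\|\phi\|_\mL$, uniformly in $\e\geq0$. By uniqueness it does not depend on $p$.

{\bf Continuity and positivity.} Let $\phi_j$ be as in $(ii)$, let $0\leq\e_j\to0$, and let $v_j$ solve \eqref{appr} with $(\e_j,\phi_j)$. Along a subsequence, $\phi_jv_j\to f$ weakly in $\mX$. By Lemma \ref{comp}, $v_j\to u:=q^0+K^0f$ in $L^2(D)$. Hence $f=\phi u$ and $u=u^\phi$. Therefore, along the whole sequence,
\begin{equation}\label{detconv}
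v_j\to u^\phi\ \text{ in }L^2(D),\qquad Z^{\e_j}_{t_j}[\phi_jv_j](\varphi)\to\zeta^{0,\phi}_t(\varphi)\quad(t_j\to t,\ \varphi\in C_b).
\end{equation}

First take $\e_j>0$ and $\phi_j=\phi$. Let $V(t,x_e)=\rho_\delta(x_e)\phi(t,y)/j_\delta(e)$ in the tube and $V=0$ outside. The Feynman-Kac formula gives
$$
v_j(t,e)=q^{\e_j}(t,e)\,\mE\big[e^{\int_0^tV(s,X_s)\dif s}\,\big|\,X_t=x_e\big],\qquad Z_t^{\e_j}[\phi v_j](\varphi)=\mE\big[\varphi(X_t)e^{\int_0^tV(s,X_s)\dif s}\big].
$$
These measures are nonnegative and have mass at least $c_0$, so the same is true of $\zeta^{0,\phi}_t$. Also $u^\phi\geq0$, and the Cauchy-Schwarz inequality gives $u^\phi u^{-\phi}\geq(q^0)^2>0$ almost everywhere. Next take $\e_j=0$. Then \eqref{detconv} shows that $\zeta^{0,\phi}$ is continuous in time and proves $(ii)$.

{\bf Identification of $\phi$.} Suppose that $\Pi^{0,\phi'}=\Pi^{0,\phi}$. Then $\zeta_t^{0,\phi'}=\gamma_t\zeta_t^{0,\phi}$, where $\gamma$ is absolutely continuous and $\gamma_0=1$. By \eqref{weak}, for almost every $t$,
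$$
\phi'u^{\phi'}\nu=\dot\gamma_t\,\zeta_t^{0,\phi}+\gamma_t\,\phi u^\phi\nu .
$$
The measure $\zeta_t^{0,\phi}$ is nonzero and has a Lebesgue density, while $\nu$ is singular. So $\gamma\equiv1$ and $\phi'u^{\phi'}=\phi u^\phi$. Now \eqref{skel} gives $u^{\phi'}=u^\phi>0$, and hence $\phi'=\phi$.
\end{proof}

\section{The large deviation principles}\label{res}

We now state the results. Suppose that $\beta_*<1$. For $\Psi\in\mK$ set
$$
\phi_\Psi(t,y)=h(t,y)\cdot\Psi_t(\beta(t,y)).
$$
By \eqref{rep}, $\|\phi_\Psi\|_\mL\leq C\|\Psi\|_\mK$. The energy of $\phi\in\mL$ is
$$
\cE(\phi)=\frac12\inf\big\{\|\Psi\|_\mK^2:\ \Psi\in\mK,\ \phi_\Psi=\phi\text{ a.e.}\big\},\qquad\inf\emptyset=\infty .
$$

\begin{theorem}\label{thz}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$ and $\beta_*<1$. Then $\{\zeta^\e\}$ satisfies the LDP on $C([0,T],\cM(\mR^n))$, both under $\tilde\mQ^\e$ and under $\mQ$. The rate function is $I_1(\zeta^{0,\phi})=\cE(\phi)$ for $\phi\in\mL$, and $I_1=\infty$ on all other paths.
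\end{theorem}

\begin{theorem}\label{thk}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$ and $\beta_*<1$. Then $\{\Pi^\e\}$ satisfies the LDP on $C([0,T],\cP(\mR^n))$, both under $\tilde\mQ^\e$ and under $\mQ$. The rate function is $I_2(\Pi^{0,\phi})=\cE(\phi)$ for $\phi\in\mL$, and $I_2=\infty$ on all other paths. In particular, $\Pi^\e\to\mu$ in probability.
\end{theorem}

\begin{theorem}\label{ths}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$ and $\beta_*>1$. Then there are $t_1\in(0,T)$ and $\varphi\in C_b(\mR^n)$ such that, under $\mQ$,
$$
\liminf_{\e\to0}\mE\,|\Pi^\e_{t_1}(\varphi)-\mu_{t_1}(\varphi)|>0 .
$$
\end{theorem}

If $\theta=0$, then $\phi_\Psi=h\cdot\Psi_t(0)$ and constant functions $\Psi_t$ are optimal. We recover the rate functions of \cite{qz} with the sensor $h\nu$. In general, by \eqref{rep}, the least norm of a $\Psi_t$ that produces $\phi(t,\cdot)$ is the norm of $\phi(t,\cdot)$ in the Hilbert space on $\Gamma$ with reproducing kernel
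\begin{equation}\label{cov}
\mathsf C_t(y,y')=\frac{h(t,y)\cdot h(t,y')}{1-\beta(t,y)\cdot\beta(t,y')}.
\end{equation}

\begin{example}
Let $n=m=1$, $\Gamma=\{0\}$ and $h=1$. If $\theta<\pi\min_t|\sigma_1(t,0,\mu_t)|^2$, then
$$
\cE(\phi)=\frac12\int_0^T\Big(1-\frac{\theta}{\pi|\sigma_1(t,0,\mu_t)|^2}\Big)\phi(t)^2\dif t .
$$
For a Brownian signal and $T=1$, scaling turns \eqref{sys} into a system with the fixed bounded sensor $\rho$, starting point $x_0/\delta$ and horizon $T_\e=\delta^{-2}$. Our theorems then describe the diffusively rescaled filter of \cite{qz} over exponentially long times. The threshold is $\lim\e\log T_\e=2\pi$.
\end{example}

\begin{example}\label{sphere}
Let $X$ be a standard Brownian motion from $0$, let $\Gamma$ be the unit sphere, and take $m=n$ and $h(y)=y$. Suppose that $b=\theta/\pi\in(0,1)$.

For $n=1$, write $\phi_\pm=\phi(\cdot,\pm1)$. Inverting the $2\times2$ matrix \eqref{cov} gives
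$$
\cE(\phi)=\frac{1-b^2}{8}\int_0^T\Big[(\phi_+-\phi_-)^2+\frac1b(\phi_++\phi_-)^2\Big]\dif t.
$$
So a scalar observation controls two potentials independently. When $\theta=0$, finite cost forces $\phi_++\phi_-=0$.

For $n=2$, the kernel is $\cos\vartheta/(1-b\cos\vartheta)$, where $\vartheta$ is the angle between $y$ and $y'$. Its Fourier coefficients are
$$
\hat{\mathsf C}_k=\frac1b\bigg[\frac{1}{\sqrt{1-b^2}}\Big(\frac{b}{1+\sqrt{1-b^2}}\Big)^{|k|}-1_{k=0}\bigg]>0,\qquad k\in\mathbb Z.
$$
If $\hat\phi_k(t)$ are the Fourier coefficients of $\phi(t,\cdot)$, then
$$
\cE(\phi)=\frac12\int_0^T\sum_{k\in\mathbb Z}|\hat\phi_k(t)|^2/\hat{\mathsf C}_k\,\dif t.
$$
Every mode has finite cost, whereas only $k=\pm1$ do when $\theta=0$.
\end{example}

\section{Proof of Theorem \ref{thz}}\label{pf1}

Throughout this section $\beta_*<1$, and $p>2$ is fixed so that $(p-1)\beta_*^2<1$.

Write $\zeta^\e=\mathcal G^\e(Y^\e)$ with $\mathcal G^\e$ measurable. Until the last step of the proof we work on the probability space $\Omega$ of $\tilde W$, with filtration $(\sF_t)$. For $\psi\in\cU^N$ set
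$$
\zeta^{\e,\psi}=\mathcal G^\e\Big(\tilde W+\e^{-1/2}\int_0^\cdot\psi_s\dif s\Big).
$$
For a predictable field $v$ on $D$, put
$$
H_{s,t}v(e')=\int_E\pp^\e(s,e;t,e')h^\e(s,e)v(s,e)\dif e,\qquad S^\e v(t,e')=\sqrt\e\int_0^tH_{s,t}v(e')\cdot\dif\tilde W_s .
$$
Let $v(t,e)$ be the density of $\zeta_t^{\e,\psi}$ at $x_e$. It is $q^\e(t,e)$ times the average of the likelihood over the bridge of $X$ ending at $x_e$. For fixed $\e$ the sensor is bounded, so $v\in L^p(\Omega\times D)$. With $f=\psi\cdot h^\e v$, we have
\begin{gather}
v=q^\e+K^\e f+S^\e v,\label{vol}\\
\zeta_t^{\e,\psi}(\varphi)=Z_t^\e[f](\varphi)+N^\e_t(\varphi),\qquad N^\e_t(\varphi)=\sqrt\e\int_0^t\Big(\int_EP_{s,t}\varphi(x_e)\,h^\e v\,\dif e\Big)\cdot\dif\tilde W_s.\label{mild}
\end{gather}
For $\psi=0$ these are the mild forms of \eqref{zakai}, obtained by expanding $\Lambda_t^\e$ in iterated integrals. Girsanov's theorem gives them for $\psi\in\cU^N$.

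\begin{lemma}\label{norm}
For $2\leq l<\infty$, the norm of $S^\e$ on the predictable fields in $L^l(\Omega\times D)$ satisfies $\limsup_{\e\to0}\|S^\e\|\leq\sqrt{l-1}\,\beta_*$.
\end{lemma}

\begin{proof}
Fix $A>\max|h|/\varsigma$ and write $r=t-s$. By Lemma \ref{ker}, the integrals of $\pp^\e(s,e;t,e')|h^\e(s,e)|$ in $e$ and in $e'$ are both bounded by
$$
\omega(r)=\begin{cases}A(2\pi r)^{-1/2},&M\delta^2\leq r\leq1/M,\\ C(r+\delta^2)^{-1/2},&\text{otherwise},\end{cases}
$$
provided $M$ is large and $\e$ is small. Schur's test gives $\|H_{s,t}v\|_{L^l(E)}\leq\omega(r)\|v(s)\|_{L^l(E)}$. Moreover,
$$
\e\int_0^T\omega(r)^2\dif r\leq A^2\e\log(1/\delta)/\pi+C_M\e .
$$
It\^o's formula and H\"older's inequality yield the standard bound
$$
\Big\|\int_0^t\xi_s\cdot\dif\tilde W_s\Big\|_{L^l(\Omega)}^2\leq(l-1)\int_0^t\|\xi_s\|_{L^l(\Omega)}^2\dif s.
$$
Together with Minkowski's inequality in $L^{l/2}(E)$, it gives
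$$
\|S^\e v(t)\|_{L^l(\Omega\times E)}^2\leq(l-1)\e\int_0^t\omega(t-s)^2\|v(s)\|^2_{L^l(\Omega\times E)}\dif s .
$$
Apply Young's inequality in $L^{l/2}([0,T])$. Then let $\e\to0$ and $A\downarrow\max|h|/\varsigma$.
\end{proof}

\begin{lemma}\label{apriori}
For every $N$ and $\varphi\in C^2_b(\mR^n)$, uniformly in $\psi\in\cU^N$,
$$
\|v\|_{L^p(\Omega\times D)}\leq C,\qquad \mE\sup_{t\leq T}|N_t^\e(\varphi)|^2\leq C\e .
$$
\end{lemma}

\begin{proof}
Let $\|\cdot\|$ be the norm of $L^p(\Omega\times D)$. By Lemma \ref{norm}, $\|S^\e\|\leq\gamma<1$. By Lemma \ref{comp}$(i)$, there is $C_1$ such that
$$
\|K^\e(\psi'\cdot h^\e v')\|_{L^p(D)}\leq C_1\|\psi'\|_\mH\|v'\|_{L^p(D)}
$$
for all $\psi'\in\mH$ and $v'\in L^p(D)$. Put $\eta=(1-\gamma)/(2C_1)$ and
$$
\tau_i=T\wedge\inf\Big\{t:\int_0^t|\psi_s|^2\dif s\geq i\eta^2\Big\},\qquad v_i=v1_{[0,\tau_i]}.
$$
On $\{t\leq\tau_i\}$, equation \eqref{vol} reads
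$$
v=q^\e+K^\e(\psi\cdot h^\e v_{i-1})+K^\e(1_{(\tau_{i-1},\tau_i]}\psi\cdot h^\e v_i)+S^\e v_i .
$$
Hence
$$
\|v_i\|\leq C+C_1\sqrt N\|v_{i-1}\|+\frac{1+\gamma}2\|v_i\|.
$$
These norms are finite, $\|v_0\|=0$, and $v_i=v$ once $i\eta^2>N$. The first bound follows by induction.

It\^o's isometry now gives $\mE|N_t^\e(\varphi')|^2\leq C\e\|\varphi'\|_\infty^2$ for bounded $\varphi'$. By \eqref{dynkin} and the stochastic Fubini theorem,
$$
N^\e_t(\varphi)=\sqrt\e\int_0^t\Big(\int_E\varphi(x_e)h^\e v\,\dif e\Big)\cdot\dif\tilde W_s+\int_0^tN^\e_r(L_r\varphi)\dif r.
$$
Doob's inequality completes the proof.
\end{proof}

The field $S^\e v$ tends to zero weakly, but products of two such fields need not. To describe them, for $g\in C([0,T]\times\Gamma^2)$ define
$$
[v,w]_g=\int_0^T\!\int_{E^2}g(t,y_1,y_2)\,v(t,e_1)\,w(t,e_2)\,\dif e_1\dif e_2\dif t .
$$
This bilinear form on $L^2(D)$ has norm at most $C\|g\|_\infty$. Set
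$$
\lambda(t,y_1,y_2)=\beta(t,y_1)\cdot\beta(t,y_2).
$$

\begin{lemma}\label{two}
Let $v^\e,w^\e$ be any predictable fields that are bounded in $L^p(\Omega\times D)$. For $\varphi\in L^\infty(D)$ and $g\in C([0,T]\times\Gamma^2)$, the following limits hold in $L^1(\Omega)$:
$$
\int_D\varphi\,S^\e v^\e\to0,\qquad [S^\e v^\e,S^\e w^\e]_g-[v^\e,w^\e]_{\lambda g}\to0 .
$$
\end{lemma}

\begin{proof}
By the stochastic Fubini theorem and Lemma \ref{ker}$(i)$, the first expression is $\sqrt\e$ times an It\^o integral whose integrand is at most $C\|v^\e(s)\|_{L^2(E)}$. So it tends to zero.

For the second limit we make two reductions. Truncation at level $M$ changes $v^\e,w^\e$ by at most $CM^{1-p/2}$ in $L^2(\Omega\times D)$, and $S^\e$ is uniformly bounded on that space. So we may assume that $|v^\e|,|w^\e|\leq M$. Next, let $\hat S^\e$ be defined like $S^\e$, with the integral restricted to $[(t-\e)^+,t]$. On $L^2(\Omega\times D)$ we have $\|S^\e-\hat S^\e\|^2\leq C\e\log(T/\e)\to0$. So we may replace $S^\e$ by $\hat S^\e$.

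Put
\begin{align*}
U_t=\int_{E^2}g(t,y_1,y_2)\Big\{&\hat S^\e v^\e(t,e_1)\,\hat S^\e w^\e(t,e_2)\\
&-\e\int_{(t-\e)^+}^tH_{s,t}v^\e(e_1)\cdot H_{s,t}w^\e(e_2)\dif s\Big\}\dif e_1\dif e_2 .
\end{align*}
The quadratic variations of the stochastic integrals are at most
$$
CM^2\e\int_0^T(r+\delta^2)^{-1}\dif r\leq CM^2.
$$
Hence $\mE U_t^2\leq C_M$. The variable $U_t$ is $\sF_t$-measurable, and $\mE[U_t\mid\sF_{(t-\e)^+}]=0$ by It\^o's isometry. So $U_s$ and $U_t$ are orthogonal for $|t-s|>\e$, and $\mE(\int_0^TU_t\dif t)^2\leq C_M\e$.

By Fubini's theorem, the time integral of the subtracted term equals
$$
\int_0^T\!\int_{E^2}v^\e(s,e_1)\,w^\e(s,e_2)\;h^\e(s,e_1)\cdot h^\e(s,e_2)\;g^\e(s,e_1,e_2)\,\dif e_1\dif e_2\dif s,
$$
where
$$
g^\e(s,e_1,e_2)=\e\int_s^{(s+\e)\wedge T}\!\!\int_{E^2}g(t,y_1',y_2')\,\pp^\e(s,e_1;t,e_1')\,\pp^\e(s,e_2;t,e_2')\,\dif e_1'\dif e_2'\dif t .
$$
By Lemma \ref{ker}$(i)$, $g^\e$ is uniformly bounded. Fix $s<T$ and a large $R$. Replacing the range of $r=t-s$ by $[R\delta^2,1/R]$ changes $g^\e$ by $o(1)$. On this range, Lemma \ref{ker} shows that $2\pi r$ times the inner integral is close to $g(s,y_1,y_2)/(\varsigma(s,y_1)\varsigma(s,y_2))$. The error tends to zero as $R\to\infty$. Since $\e\int_{R\delta^2}^{1/R}\dif r/r\to2\theta$, we get
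$$
g^\e(s,e_1,e_2)\to\frac{\theta\,g(s,y_1,y_2)}{\pi\,\varsigma(s,y_1)\varsigma(s,y_2)} .
$$
Thus the coefficient of $v^\e w^\e$ converges boundedly and almost everywhere to $\lambda g$. This proves the lemma.
\end{proof}

Let $w^\e$ be the predictable solution of
\begin{equation}\label{flat}
w^\e=1+S^\e w^\e .
\end{equation}
By Lemma \ref{norm} it exists and is bounded in $L^p(\Omega\times D)$. Given $\psi^\e\in\cU^N$, let $v^\e$ and $f^\e=\psi^\e\cdot h^\e v^\e$ be as in \eqref{vol}. Set
$$
R^\e=\|v^\e\|_{L^p(D)}+\|w^\e\|_{L^p(D)},\qquad\text{so that }\ \sup_\e\mE R^\e<\infty.
$$

\begin{lemma}\label{lim}
Every sequence $\e\to0$ has a deterministic subsequence with the following property for almost every $\omega$. Any further subsequence on which $R^\e(\omega)$ is bounded contains one along which $f^\e(\omega)$ converges weakly in $\mX$ to some $f$. Along it, $\zeta^{\e,\psi^\e}\to Z^0[f]$ in $\mU$. With $u=q^0+K^0f$, we also have, for all continuous $g$,
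\begin{equation}\label{prod}
[v^\e,v^\e]_g\to[u,u]_{\frac g{1-\lambda}},\qquad[v^\e,w^\e]_g\to[u,1]_{\frac g{1-\lambda}},\qquad[w^\e,w^\e]_g\to[1,1]_{\frac g{1-\lambda}} .
\end{equation}
\end{lemma}

\begin{proof}
Choose the subsequence so that the limits in Lemma \ref{two} hold almost surely for $v^\e$, $w^\e$ and all three pairs. We require this for countably many $\varphi$ that are dense in $L^2(D)$, and for countably many $g$ that are uniformly dense. By Lemma \ref{apriori}, we can also arrange that $\sup_t|N_t^\e(\varphi)|\to0$ almost surely for $\varphi=1$ and for countably many $\varphi\in C_c^\infty(\mR^n)$ that are dense in $C_0(\mR^n)$.

Fix such an $\omega$ and suppose that $R^\e$ is bounded. Then $f^\e$ is bounded in $\mX$, and we can extract a weak limit $f$. By \eqref{mild} and Lemma \ref{comp}, if $t_\e\to t$, the measures $\zeta^{\e,\psi^\e}_{t_\e}$ converge vaguely to $Z_t^0[f]$ and their masses converge to its mass. So they converge weakly. This is convergence in $\mU$.

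By \eqref{vol} and \eqref{flat}, $S^\e v^\e$ and $S^\e w^\e$ are bounded in $L^2(D)$. Hence they tend to zero weakly, and the second limit in Lemma \ref{two} holds for all continuous $g$. Lemma \ref{comp} gives $v^\e-S^\e v^\e\to u$ strongly in $L^2(D)$. Therefore
$$
[v^\e,w^\e]_g=[u,1]_g+[S^\e v^\e,S^\e w^\e]_g+o(1)=[u,1]_g+[v^\e,w^\e]_{\lambda g}+o(1).
$$
Since $|\lambda|\leq\beta_*^2<1$, we may replace $g$ by $g/(1-\lambda)$. This gives the second limit in \eqref{prod}. The other two follow in the same way.
\end{proof}

{\bf Proof of Theorem \ref{thz}.}

{\bf Step 1.} We show that $I_1$ is a rate function.

It is well defined by Lemma \ref{well}$(iii)$. Define a bounded operator $\cA:L^2([0,T]\times\Gamma)\to\mK$ by
$$
(\cA\varphi)_t(\xi)=\int_\Gamma\frac{\varphi(t,y)h(t,y)}{1-\beta(t,y)\cdot\xi}\,\nu(\dif y).
$$
By \eqref{rep},
\begin{equation}\label{adj}
\langle\Psi,\cA\varphi\rangle_\mK=\int_D\phi_\Psi\,\varphi,\qquad \phi_{\cA\varphi}(t,y)=\int_\Gamma\mathsf C_t(y,y')\varphi(t,y')\nu(\dif y').
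\end{equation}
Let $\mK_0$ be the closure of $\{\cA\varphi:\varphi\text{ continuous}\}$. By \eqref{adj}, $\phi_\Psi=0$ exactly when $\Psi\perp\mK_0$. So the infimum defining $\cE$, when finite, is attained in $\mK_0$. Hence each level set of $I_1$ is the image of a closed ball of $\mK$ under $\Psi\mapsto\zeta^{0,\phi_\Psi}$. It is compact by Lemma \ref{well}$(ii)$.

Now fix a bounded continuous function $F$ on $\mU$ and put
$$
V^\e=-\e\log\tilde\mE^\e e^{-F(\zeta^\e)/\e}.
$$
For $\varphi,\varphi'\in C([0,T]\times\Gamma)$ write
$$
g_{\varphi,\varphi'}(t,y_1,y_2)=\varphi(t,y_1)\varphi'(t,y_2)\,h(t,y_1)\cdot h(t,y_2).
$$
For $f\in\mX$ let $\bar f(t,y)=\int f(t,y,z)\rho(z)\dif z$. Note that $K^0f$ and $Z^0[f]$ depend only on $\bar f$.

{\bf Step 2.} We prove that $\liminf V^\e\geq\inf(F+I_1)$.

Given $\eta>0$, Theorem \ref{var} provides $N$ and $\psi^\e\in\cU^N$ with
$$
V^\e\geq\mE J^\e-\eta,\qquad J^\e:=\tfrac12\|\psi^\e\|_\mH^2+F(\zeta^{\e,\psi^\e}).
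$$
Take a sequence that realizes $\liminf V^\e$, and pass to the subsequence of Lemma \ref{lim}. Since $\mE R^\e$ is bounded, by Fatou's lemma it suffices to show that, for each $\eta'>0$,
\begin{equation}\label{fatou}
\liminf\,(J^\e+\eta'R^\e)\geq\inf(F+I_1)\quad\text{a.s.}
\end{equation}

Fix a typical $\omega$ for which the left side is finite, and take a subsequence that realizes it. Then $R^\e$ is bounded. We may assume that the conclusions of Lemma \ref{lim} hold and that $\|\psi^\e\|_\mH\to l$. For continuous $\varphi$ on $[0,T]\times\Gamma$,
$$
\Big|\int_Df^\e\varphi\Big|^2\leq\|\psi^\e\|_\mH^2\int_0^T\Big|\int_E\varphi h^\e v^\e\dif e\Big|^2\dif t=\|\psi^\e\|_\mH^2\,[v^\e,v^\e]_{g_{\varphi,\varphi}}+o(1).
$$
By \eqref{prod} and \eqref{adj}, this gives
$$
\Big|\int_D\bar f\varphi\Big|\leq l\,\|\cA(\varphi u)\|_\mK .
$$
So $\cA(\varphi u)\mapsto\int_D\bar f\varphi$ is a well-defined linear functional of norm at most $l$ on a subspace of $\mK$. By the Riesz theorem there is $\Psi\in\mK$ with $\|\Psi\|_\mK\leq l$ and
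$$
\int_D\bar f\varphi=\langle\Psi,\cA(\varphi u)\rangle_\mK=\int_D\phi_\Psi u\,\varphi\qquad\text{for all }\varphi .
$$
Hence $\bar f=\phi_\Psi u$. Then $u\in L^p(D)$ solves \eqref{skel}, and $Z^0[f]=\zeta^{0,\phi_\Psi}$. Consequently
$$
\lim J^\e=\tfrac12l^2+F(\zeta^{0,\phi_\Psi})\geq\inf(F+I_1),
$$
which proves \eqref{fatou}.

{\bf Step 3.} We prove that $\limsup V^\e\leq\inf(F+I_1)$.

By Step 1 and Lemma \ref{well}$(ii)$, it suffices to show that
$$
\limsup V^\e\leq J:=\tfrac12\|\Psi\|_\mK^2+F(\zeta^{0,\phi_\Psi})
$$
when $\Psi=\cA\varphi$ with $\varphi$ continuous. We build the control from the field \eqref{flat}:
$$
\hat\psi^\e_t=\int_E\varphi(t,y)h(t,y)w^\e(t,e)\dif e .
$$
Let $N=\|\Psi\|_\mK^2+1$. Let $\psi^\e\in\cU^N$ equal $\hat\psi^\e$ until $\int_0^t|\hat\psi^\e_s|^2\dif s$ reaches $N$, and zero afterwards. Define $J^\e$ as in Step 2. By Theorem \ref{var}, $V^\e\leq\mE J^\e$.

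Take a sequence that realizes $\limsup V^\e$ and apply Lemma \ref{lim}. Along each of the $\omega$-dependent subsequences in that lemma,
$$
\|\hat\psi^\e\|_\mH^2=[w^\e,w^\e]_{g_{\varphi,\varphi}}\to\|\Psi\|_\mK^2 .
$$
So $\psi^\e=\hat\psi^\e$ eventually. For continuous $\varphi'$, \eqref{prod} and \eqref{adj} then give
$$
\int_Df^\e\varphi'=[v^\e,w^\e]_{g_{\varphi',\varphi}}+o(1)\to\int_D\varphi'\,u\,\phi_\Psi .
$$
Thus $\bar f=\phi_\Psi u$, $Z^0[f]=\zeta^{0,\phi_\Psi}$ and $J^\e\to J$. It follows that $1_{R^\e\leq M}|J^\e-J|\to0$ almost surely for every integer $M$. The variables $J^\e$ are uniformly bounded, and $\{R^\e>M\}$ has probability at most $C/M$. Hence $\mE J^\e\to J$.

Steps 1--3 give the Laplace principle, and therefore the LDP, under $\tilde\mQ^\e$.

{\bf Step 4.} We pass from $\tilde\mQ^\e$ to $\mQ$.

On $\sF_T^{Y^\e}$ the density of $\mQ$ with respect to $\tilde\mQ^\e$ is $\zeta^\e_T(1)$. It is at least $c_0$ by \eqref{mass}. Its second moment is bounded, by \eqref{mild} and Lemma \ref{apriori} with $\psi=0$. So for Borel $A\subset\mU$ and $M>0$,
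$$
c_0\tilde\mQ^\e(\zeta^\e\in A)\leq\mQ(\zeta^\e\in A)\leq M\tilde\mQ^\e(\zeta^\e\in A)+C\,\tilde\mQ^\e(\zeta_T^\e(1)\geq M)^{1/2}.
$$
Since $I_1$ has compact level sets, $\inf\{I_1(\zeta):\zeta_T(1)\geq M\}\to\infty$ as $M\to\infty$. Both large deviation bounds therefore hold under $\mQ$. \qed

\section{Proof of Theorem \ref{thk}}\label{pf2}

The set $\mU_0=\{\zeta\in\mU:\inf_t\zeta_t(1)\geq c_0\}$ is closed. It contains $\zeta^\e$ almost surely by \eqref{mass}, and it contains every $\zeta^{0,\phi}$ by Lemma \ref{well}$(i)$. So the LDP of Theorem \ref{thz} holds on $\mU_0$.

The normalization $\zeta\mapsto(\zeta_t/\zeta_t(1))_{t\leq T}$ is continuous on $\mU_0$. It sends $\zeta^\e$ to $\Pi^\e$ and $\zeta^{0,\phi}$ to $\Pi^{0,\phi}$. By the contraction principle, $\{\Pi^\e\}$ satisfies the LDP with the rate function
$$
\Pi\mapsto\inf\{\cE(\phi):\phi\in\mL,\ \Pi^{0,\phi}=\Pi\}.
$$
This is $I_2$ by Lemma \ref{well}$(iii)$. Its only zero is $\Pi^{0,0}=\mu$, which gives the convergence in probability. \qed

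\section{Proof of Theorem \ref{ths}}\label{pf3}

We construct a statistic of the observation that detects visits to $\Gamma$. As in \cite{bl}, it is an iterated integral of slowly growing order. All probabilities in this section refer to $\mQ$. Note that $\beta_*>1$ implies $\theta>0$.

\begin{lemma}\label{occ}
Let $\Theta=1+\sup_J|J|^{-1/2}\int_J\rho_\delta(X_t)\dif t$, where $J$ runs over the subintervals of $[0,T]$. Then $\|\Theta\|_{L^j(\mQ)}\leq C(j+1/\e)$ for all $j\geq1$.
\end{lemma}

\begin{proof}
By Lemma \ref{ker}$(i)$, $P_{s,t}\rho_\delta\leq C(t-s)^{-1/2}$. The Markov property gives, for integers $j\geq1$,
\begin{equation}\label{kac}
\mE\Big(\int_J\rho_\delta(X_t)\dif t\Big)^j\leq j!\,(C\sqrt{|J|})^j .
\end{equation}
The same bound holds conditionally on the position at the left end of $J$.

Intervals with $|J|\leq\delta^2$ contribute at most $\sup\rho$ to the supremum. Any longer interval is covered by at most two dyadic subintervals of $[0,T]$ with lengths between $|J|$ and $2|J|$. There are at most $C\delta^{-2}$ such dyadic intervals. Hence \eqref{kac} gives $\mE e^{c\Theta}\leq C\delta^{-2}\leq e^{C/\e}$, and the claim follows.
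\end{proof}

{\bf Proof of Theorem \ref{ths}.}

Choose $t_0\in(0,T)$, $y_0\in\Gamma$, a unit vector $\xi\in\mR^m$, and numbers $\gamma\in(0,1)$, $b>1$ and $r_0\in(0,T-t_0)$, such that
\begin{equation}\label{super}
\sqrt{1-\gamma}\;\xi\cdot\beta(t,y)\geq b^2\qquad\text{for }t\in[t_0,t_0+r_0],\ y\in\Gamma,\ |y-y_0|\leq3r_0 .
\end{equation}
Let $\eta\in(0,r_0/2)$ be a small number independent of $\e$, to be fixed in Steps 3 and 4. Put $J_0=[t_0,t_0+\eta]$, $t_1=t_0+2\eta$, and
$$
\varrho=2(1-\gamma)\log\frac1\delta,\qquad \ell(r)=\frac{1_{[\delta^{2-\gamma},\delta^\gamma]}(r)}{\sqrt{\varrho r}},\qquad k=\Big\lceil\frac{2\log(1/\e)}{\log b}\Big\rceil,\qquad\tau=k\delta^\gamma .
$$
Then $\int\ell^2=1$, $b^k\geq\e^{-2}$ and $\tau\leq e^{-c/\e}$. By Lemma \ref{occ}, for all fixed $C',c'>0$,
\begin{equation}\label{small}
\tau^{c'}\,\mE(C'\Theta)^{4k}\leq\tau^{c'}e^{C\log^2\e}\to0 .
\end{equation}

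Define
$$
A^0_t=1_{J_0}(t),\qquad A_t^{j+1}=\int_0^t\ell(t-s)A^j_s\,\xi\cdot\dif Y^\e_s,\qquad A=\int_0^{t_1}A^k_t\,\xi\cdot\dif Y_t^\e .
$$
The variable $A$ is $\sF_{t_1}^{Y^\e}$-measurable. Since $\tau<\eta$, the processes $A^0,\dots,A^k$ vanish outside $[t_0,t_1]$. Write
$$
g(t,x)=\sqrt\e\,\rho_\delta(x)\,\xi\cdot h(t,x),\qquad g_t=g(t,X_t),
$$
so that $\xi\cdot\dif Y_t^\e=g_t\dif t+\xi\cdot\dif W_t$. Splitting the support of $\ell$ into $O(\varrho)$ dyadic pieces and using the definition of $\Theta$, we get
\begin{equation}\label{crude}
\sup_t\int_0^T\ell(|t-s|)|g_s|\dif s\leq C\Theta,\qquad \iint_{|t-s|\leq\tau}|g_s||g_t|\,\dif s\dif t\leq C\Theta^2\sqrt\tau .
\end{equation}

{\bf Step 1.} We show that $A-\mE[A\mid X]$ is bounded in $L^2$.

Condition on the whole path $X$. The process $\xi\cdot W$ is still a Brownian motion. It\^o's isometry, \eqref{crude} and induction give
$$
\mE[|A_t^k|^2\mid X]\leq(C\Theta)^{2k}.
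$$
Let $\mathcal N$ be the set of $t\in[t_0,t_1]$ such that $X$ visits the tube during $[t-\tau,t]$. For $t\notin\mathcal N$ the drift plays no role, and the same induction gives the bound $1$. Given $X$, the variable $A_t^k$ depends only on the increments of $W$ in $[t-\tau,t]$. Since
$$
A-\mE[A\mid X]=\int_0^{t_1}A_t^k\,\xi\cdot\dif W_t+\int_0^{t_1}\big(A^k_t-\mE[A_t^k\mid X]\big)g_t\dif t,
$$
we obtain
$$
\operatorname{Var}(A\mid X)\leq2T+2(C\Theta)^{2k}|\mathcal N|+(C\Theta)^{2k+2}\sqrt\tau .
$$

If $t\in\mathcal N$, then either $X_t$ is within $\delta+\tau^{1/4}$ of $\Gamma$, or $X$ moves by more than $\tau^{1/4}$ during $[t-\tau,t]$. The density of $X_t$ is bounded for $t\geq t_0$, and the coefficients are bounded. Hence $\mE|\mathcal N|\leq C\tau^{1/4}$. The Cauchy-Schwarz inequality and \eqref{small} give $\mE\operatorname{Var}(A\mid X)\leq2T+o(1)$.

{\bf Step 2.} We estimate $\mE[A\mid X]$.

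We have $\mE[A\mid X]=\int_{J_0}g_sV_s\dif s$, where
$$
V_{s_0}=\int\prod_{j=1}^k\ell(s_j-s_{j-1})\,g_{s_j}\,\dif s_1\cdots\dif s_k .
$$
The variable $V_s$ is $\sF^X_{s+\tau}$-measurable, and $|V_s|\leq(C\Theta)^k$ by \eqref{crude}. Put $\bar V_s=\mE[V_s\mid\sF_s^X]$. By the Markov property, $\bar V_s$ is the total mass at $(s,X_s)$ of the $k$-th iterate of the signed kernel
$$
(s,x)\mapsto\ell(t-s)\,\pp(s,x;t,x')\,g(t,x')\,\dif x'\dif t .
$$
By Lemma \ref{ker}$(i)$ this kernel has total variation at most $C\sqrt{\e\varrho}\leq C$. So $|\bar V_s|\leq C^k$.

The variables $g_s(V_s-\bar V_s)$ are orthogonal at time distances greater than $\tau$. By \eqref{crude} and \eqref{small},
$$
\mE\Big(\int_{J_0}g_s(V_s-\bar V_s)\dif s\Big)^2\leq\sqrt\tau\,\mE(C\Theta)^{2k+2}\to0 .
$$
Together with Step 1, this gives
\begin{equation}\label{stat}
\mE\Big|A-\int_{J_0}g_s\bar V_s\dif s\Big|^2\leq C .
\end{equation}

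We next bound $\bar V_s$ from below. Call a step of the kernel short if $|x'-x|\leq\delta^{\gamma/4}$. By Lemma \ref{ker}$(i)$, the other steps have total variation at most $C\exp(-c\delta^{-\gamma/2})$. Suppose that $s\in[t_0,t_1]$, and that $x=x_e$ is a point of the tube with $|x-y_0|\leq2r_0$. By \eqref{super}, the kernel is nonnegative on short steps. By Lemma \ref{ker}, their mass is, uniformly in $(s,x)$,
$$
\sqrt{\frac{\e\varrho}{2\pi}}\;\frac{\xi\cdot h(s,y)}{\varsigma(s,y)}+o(1)=\sqrt{1-\gamma}\;\xi\cdot\beta(s,y)+o(1)\geq b .
$$
A chain of $k$ short steps travels at most $k\delta^{\gamma/4}\to0$. All other chains together contribute at most $kC^k\exp(-c\delta^{-\gamma/2})\to0$. Therefore
\begin{equation}\label{grow}
\bar V_s\geq\e^{-2}-1\qquad\text{if }s\in J_0,\ |X_s-y_0|\leq r_0\text{ and }\rho_\delta(X_s)>0 .
\end{equation}

{\bf Step 3.} We show that the event $O^\e=\{A>1/\e\}$ has probability bounded away from zero, and that it indicates a visit near $\Gamma$.

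Let $\mathcal V$ be the event that $X$ comes within distance $1$ of $\Gamma$ during $J_0$. Outside $\mathcal V$ the integral in \eqref{stat} vanishes. Hence
\begin{equation}\label{visit}
\mQ(O^\e\setminus\mathcal V)\to0 .
\end{equation}

Condition on $X_{t_0}=x$ with $|x-y_0|\leq\sqrt\eta$. For $\delta\leq\sqrt\eta$, the integral of $\rho_\delta$ over the ball of radius $2\sqrt\eta$ about $y_0$ is at least $c\eta^{(n-1)/2}$. By \eqref{gauss} and \eqref{kac}, the variable $\int_{J_0}\rho_\delta(X_s)\dif s$ has mean at least $c\sqrt\eta$ and second moment at most $C\eta$. By the Paley-Zygmund inequality it exceeds $c_1\sqrt\eta$ with probability at least $c_1$, where $c_1>0$ does not depend on $\eta$. The conditional probability that $|X_s-y_0|>r_0$ for some $s\in J_0$ is at most $C\eta$. Also $\mQ(|X_{t_0}-y_0|\leq\sqrt\eta)>0$. So for each small $\eta$ there is $c_2>0$ such that
$$
\mathcal B^\e=\Big\{\sup_{s\in J_0}|X_s-y_0|\leq r_0,\ \int_{J_0}\rho_\delta(X_s)\dif s\geq c_1\sqrt\eta\Big\}
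$$
has probability at least $c_2$ for all small $\e$.

On $\mathcal B^\e$, \eqref{super} and \eqref{grow} give $\int_{J_0}g_s\bar V_s\dif s\geq c\sqrt\eta\,\e^{-3/2}$. By \eqref{stat}, $\mQ(\mathcal B^\e\setminus O^\e)\to0$. Thus
\begin{equation}\label{pos}
\liminf_{\e\to0}\mQ(O^\e)\geq c_2 .
\end{equation}

{\bf Step 4.} We compare the tails of $\Pi^\e_{t_1}$ and $\mu_{t_1}$ on $O^\e$.

For large $M$, let $\varphi$ be continuous with $1_{|x|\geq2M}\leq\varphi(x)\leq1_{|x|\geq M}$. The lower bound in \eqref{gauss} and the exponential martingale inequality give
$$
\mu_{t_1}(\varphi)\geq C^{-1}e^{-C_3M^2},\qquad \mE[1_{\mathcal V}\,\varphi(X_{t_1})]\leq Ce^{-c_3M^2/\eta},
$$
where $C_3$ and $c_3$ do not depend on $\eta$ or $M$. Fix $\eta<c_3/C_3$ small enough for Step 3. Then fix $M$ so large that
$$
\mE[1_{\mathcal V}\,\varphi(X_{t_1})]\leq\tfrac12c_2\,\mu_{t_1}(\varphi).
$$
Since $O^\e\in\sF_{t_1}^{Y^\e}$, we have $\mE[1_{O^\e}\Pi_{t_1}^\e(\varphi)]=\mE[1_{O^\e}\varphi(X_{t_1})]$. By \eqref{visit} and \eqref{pos},
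$$
\mE|\Pi^\e_{t_1}(\varphi)-\mu_{t_1}(\varphi)|\geq\mQ(O^\e)\mu_{t_1}(\varphi)-\mE[1_{O^\e}\varphi(X_{t_1})]\geq\tfrac12c_2\,\mu_{t_1}(\varphi)-o(1).
$$
This proves the theorem. \qed

\end{document}
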